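\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\BReg}{\mathrm{BReg}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Thompson Sampling for Convex Ridge Bandits:\\
A $d^{3/2}\sqrt n$ Lower Bound That Is Tight for Known Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

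\begin{document}
\maketitle

\begin{abstract}
Li (2026) proved that Thompson sampling (TS) has Bayesian regret $\tilde O(d^{9/2}\sqrt n)$ on convex ridge losses $\ell(\ip{\theta}{x})$, for every fixed selection of minimisers and every $[0,1]$-valued observation model, and left the correct exponent of $d$ open. We show that it is at least $3/2$. On the unit ball, with one known two-piece link, a fixed selection and three-valued observations, exact-posterior TS can have regret $\Omega(d^{3/2}\sqrt n)$. A matching upper bound holds for every known convex link: the information ratio is $\tilde O(d^2)$ and the regret is $\tilde O(d^{3/2}\sqrt n)$. With Bernoulli observations we obtain $\Omega(d^{3/2}\sqrt n)$ for a history-dependent selection and $\Omega(d^{5/4}\sqrt n)$ for a fixed one. The main construction uses the variance of the noise to hold the posterior mean near a quadric. The learner then gathers a great deal of information without discovering which of its actions were informative.
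\end{abstract}

\section{Introduction}

In Bayesian bandit convex optimisation a convex loss $f:K\to[0,1]$, $K\subset\R^d$, is drawn from a known prior $\xi$. For $n$ rounds the learner chooses $X_t\in K$ and receives an observation $Y_t$ with conditional mean $f(X_t)$. Thompson sampling (TS) takes $X_t$ to be a minimiser of a draw from the posterior, and its Bayesian regret is
\[
\BReg_n(\TS,\xi)=\E\sum_{t=1}^n\big(f(X_t)-\min_Kf\big).
\]
For ridge losses $f(x)=\ell(\ip\theta x)$ with a convex monotone link, Bakhtiari, Lattimore and Szepesv\'ari~\cite{BLS25} bounded this by $\tilde O(d^{5/2}\sqrt n)$. Li~\cite{Li26} removed monotonicity and obtained $\tilde O(d^{9/2}\sqrt n)$. That bound holds for every fixed rule for choosing among minimisers. It is stated for Bernoulli observations and holds with the same constants for all $[0,1]$-valued observations with the right conditional mean~\cite[Section~9, remark~(3)]{Li26}. Li asks for the true dependence on $d$ and records that no lower bound specific to non-monotone links is known.

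Our question is how far the exponent can be lowered. These analyses give regret of order $\sqrt{\beta dn}$, where $\beta$ bounds the information ratio and $d$ is, up to logarithms, the entropy of $\theta$. The $d(d+1)$ losses of~\cite[Proposition~3.5]{Li26} have information ratio of order $d^2$. Their entropy is only logarithmic, however, so they suggest nothing worse than the linear-bandit rate $d\sqrt n$. To reach $d^{3/2}\sqrt n$ the ratio must stay of order $d^2$ while the learner acquires order $d$ nats. We show that this can happen, and that nothing worse happens when the link is known.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=2em]
\item \textbf{A $d^{3/2}\sqrt n$ lower bound (Theorem~\ref{thm:lower}(a)).} It uses a fixed selection and observations in $\{0,\frac12,1\}$, so it applies to the setting covered by~\cite{Li26}. With real-valued observations the noise can be made memoryless (Proposition~\ref{prop:memoryless}).
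\item \textbf{Bernoulli observations (Theorem~\ref{thm:lower}(b),(c)).} The same family of losses gives exponent $3/2$ if the selection may depend on the history, and $5/4$ if it is fixed.
\item \textbf{A matching upper bound for known links (Theorems~\ref{thm:ir} and~\ref{thm:upper}).} For known links, the worst-case exponent over selections and observation models is therefore exactly $3/2$. This also determines, up to logarithms, the worst-case information ratio for a known link, a question of~\cite{BLS25} that~\cite{Li26} sets aside.
\end{enumerate}

\paragraph{Related work.}
For linear losses TS has Bayesian regret $\tilde O(d\sqrt n)$~\cite{RVR16,DVR18}, and Lattimore~\cite{Lat21} proves the same rate for the minimax regret in an adversarial convex ridge model. The lower bounds for linear TS in~\cite{HB20,JPBM26} concern frequentist regret or tempered posteriors, whereas our prior is correct and our posterior exact. The $\Omega(d^{4/3}\sqrt n)$ minimax bound of Rajaraman and Han~\cite{RH26} uses convex losses that are not ridge functions.

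Two ideas come from~\cite{Li26}: a very asymmetric link that hides all but one group of actions, and the rounded Boolean mask in the upper bound. The determinant estimate behind the rounding is of the kind used by L\"uck~\cite{Luck94}. Steering a measure by adaptively chosen affine tilts is the idea of stochastic localisation~\cite{Eld13,CE22}, which Klartag~\cite{Kla18} used to keep a centre on a variety. The passage from a tail bound to the information ratio resembles the decoupling arguments of~\cite{FKQR21}.

\section{Setting and notation}\label{sec:setting}

Let $K\ni0$ be a convex body of diameter $D$. For a convex $1$-Lipschitz $\ell:\R\to\R$, let $\cF_\ell$ consist of the functions $\ell(\ip\theta\cdot)$, $\norm\theta\le1$, that map $K$ into $[0,1]$. This is a subclass of the class $\cF_{\mathrm{blr}}$ of~\cite{Li26}.

\paragraph{Observation models.}
Write $\cH_t$ for the history after $t$ rounds. An \emph{observation model} is a kernel, known to the learner, that gives the law of $Y_t\in[0,1]$ from $(f,\cH_{t-1},X_t)$ and has mean $f(X_t)$. It is \emph{memoryless} if it depends on $(f,X_t)$ only.

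\paragraph{Thompson sampling.}
TS draws $f_t$ from the exact posterior given $\cH_{t-1}$, using fresh randomness, and plays a measurably selected minimiser of $f_t$. The selection is \emph{fixed} if it is a function of $f_t$, and \emph{history-dependent} if it may also use $\cH_{t-1}$.

\paragraph{Log-concave measures.}
Call a probability measure $\nu$ \emph{strongly log-concave} if it has a log-concave density with respect to the standard Gaussian. If $\nu$ has mean $\mu$ and covariance $\Sigma$, and $z=b-\mu$ with $b\sim\nu$, then for all vectors $u$ and smooth $\phi$,
\begin{equation}\label{eq:lc}
\Var_\nu\phi\le\nu[\norm{\nabla\phi}^2],\qquad \Sigma\preceq I,\qquad
\nu[e^{\ip uz}]\le e^{\norm u^2/2},\qquad \nu[\ip uz^4]\le C(u^\top\Sigma u)^2 .
\end{equation}
The first is the Brascamp--Lieb inequality~\cite{BL76}, and it implies the second. The third follows by applying the second to the exponential tilts of $\nu$. The fourth follows from Borell's lemma~\cite{Bor74}.

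\paragraph{Notation.}
$\nu[\phi]=\int\phi\,d\nu$, and $\circ$ is the entrywise product. The letters $c,C$ denote positive absolute constants that may change between occurrences.

\section{Main results}\label{sec:results}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $d\ge C$ and $n\ge d^{13}$, let $K$ be the unit ball of $\R^d$, and let
\[
\ell(s)=\tfrac12+\max\big\{s-\tfrac18,\ d^{-5}(\tfrac18-s)\big\}.
\]
For each of the following statements there is a prior $\xi$ on $\cF_\ell$ for which it holds.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For some fixed selection and some observation model with values in $\{0,\frac12,1\}$, $\BReg_n(\TS,\xi)\ge cd^{3/2}\sqrt n$.
\item For some history-dependent selection and Bernoulli observations, $\BReg_n(\TS,\xi)\ge cd^{3/2}\sqrt n$.
\item For some fixed selection and Bernoulli observations, $\BReg_n(\TS,\xi)\ge cd^{5/4}\sqrt n$.
\end{enumerate}
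\end{theorem}

\begin{proposition}[Memoryless noise]\label{prop:memoryless}
The bound in Theorem~\ref{thm:lower}(a) also holds for some prior on $\cF_\ell$, some fixed selection and some memoryless $[0,1]$-valued observation model.
\end{proposition}

\begin{theorem}[Information ratio for a known link]\label{thm:ir}
Let $\ell$ be any convex $1$-Lipschitz link, let $(f,X)$ be any random element of $\cF_\ell\times K$, and let $\bar f=\E f$. Let $X'$ be a copy of $X$ independent of $f$. For every $\alpha\in(0,1]$,
\[
\E[\bar f(X)-f(X)]\le\alpha+\sqrt{\beta\,\E\big[(f(X')-\bar f(X'))^2\big]},\qquad
\beta=Cd^2\log(2d)\log(e/\alpha).
\]
\end{theorem}

\begin{theorem}[Regret for a known link]\label{thm:upper}
For every convex $1$-Lipschitz $\ell$, every prior on $\cF_\ell$, every observation model and every fixed or history-dependent selection,
\[
\BReg_n(\TS,\xi)\le Cd^{3/2}\sqrt{n\log(2d)}\,\log(e+n\max\{1,D\}).
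\]
\end{theorem}

The power $d^2$ in Theorem~\ref{thm:ir} is optimal. A smaller power would carry through the proof of Theorem~\ref{thm:upper} and contradict Theorem~\ref{thm:lower}(a) at $n=d^{13}$.

\subsection{Proof overview}

The proof of Theorem~\ref{thm:lower}(a) has three steps.
\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item \emph{A hidden block (Section~\ref{sec:family}).} The actions fall into $m\asymp d$ blocks. One unknown block $J$ carries a linear bandit with parameter $b\in\R^{9m}$. All other blocks have an almost constant loss, about $\varepsilon$ above the minimum. A sample $(j,b')$ is played in block $j$ in the direction $Rb'$, where $R$ is an \emph{indefinite} matrix.
\item \emph{Steering (Section~\ref{sec:steer}).} Let $\mu$ be the posterior mean of $b$ given $J=j$. The action above tests whether $J=j$ only through the number $\ip\mu{Rb'}$. We let the probability of the outcome $\frac12$ carry one extra linear measurement of $b-\mu$. Being centred, this measurement does not test $J$. We choose its direction so that $\ip\mu{Rb'}$ stays of order one. Indefiniteness lets us push $\mu^\top R\mu$ either up or down.
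\item \emph{Counting visits (Section~\ref{sec:regret}).} Each visit to a block then yields $O(\varepsilon^2/m^2)$ nats on whether it is block $J$. The search lasts $m^3/\varepsilon^2$ rounds, which allows $\varepsilon\asymp\sqrt{m^3/n}$.
\end{enumerate}
The upper bounds are proved in Section~\ref{sec:upper}, independently of these steps.

\section{The hard family}\label{sec:family}

Let $m=\lfloor(d-3)/10\rfloor$ and $\lambda=d^{-5}$. Put $S=m/100$ in cases (a) and (b), and $S=\sqrt m$ in case (c). Set
\[
T=\lceil10n/m\rceil,\qquad\sigma=c_0S/T,\qquad\varepsilon=\sqrt{m\sigma}.
\]
The absolute constant $c_0\in(0,1)$ is chosen at the end, and no constant $C$ depends on it. For large $d$ and $n\ge d^{13}$,
\begin{equation}\label{eq:param}
c_0m^2S/20\le n\varepsilon^2\le m^2S,\qquad\varepsilon\le\lambda/1000 .
\end{equation}

\paragraph{The prior.}
Let $R=\operatorname{diag}(\frac12I_{8m},-I_m)$, so that $\norm R=1$, $\tr R=3m$ and $\tr R^3=0$. Let $\gamma$ be the standard Gaussian on $\R^{9m}$ conditioned on $\cB=\{\norm b\le4\sqrt m\}$, and let $\Omega=\{b\in\cB:b^\top Rb\ge2m\}$. Chi-square tail bounds give $\gamma(\Omega^c)\le e^{-cm}$. On $\Omega$ we have $\norm b\ge2\sqrt m$.

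We work in $\R\times\R^m\times\R^{9m}$ and set the remaining coordinates of $\R^d$ to zero. For $j\in[m]$ and $b\in\cB$ let
\[
\theta_{j,b}=\Big(\frac14-\frac{2\varepsilon}\lambda,\ \ 2\varepsilon\Big(1+\frac1\lambda\Big)e_j,\ \ -\frac{4\varepsilon}{\sqrt m}\,b\Big),\qquad f_{j,b}=\ell(\ip{\theta_{j,b}}\cdot).
\]
Since $\norm{\theta_{j,b}}\le0.26$, we have $f_{j,b}\in\cF_\ell$. The values of $f_{j,b}$ near $0$ determine $(j,b)$. The prior $\xi$ is the law of $f_{J,b}$, where $J$ is uniform on $[m]$ and $b\sim\gamma(\cdot\mid\Omega)$ is independent of $J$.

\paragraph{The actions.}
An \emph{admissible action in block $i$} is a point
\[
x(i,y,o)=\Big(\frac12,\ \ \Big(\frac12+\frac{\lambda o}{2(1+\lambda)}\Big)e_i,\ \ \frac{\sqrt m}4\,y\Big),\qquad\norm y\le\frac2{\sqrt m},\quad|o|\le1 .
\]
Its squared norm is below $0.8$, and $|\ip by|\le8$ for $b\in\cB$. Direct computation gives
\[
\ip{\theta_{j,b}}{x(i,y,o)}-\tfrac18=
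\begin{cases}\varepsilon(1+o-\ip by)&i=j,\\ -\varepsilon(1/\lambda+\ip by)&i\ne j.\end{cases}
\]
So $x(j,y,o)$ minimises $f_{j,b}$, with value $\frac12$, whenever $\ip by-o=1$. An action in any other block has regret at least $\varepsilon(1-8\lambda)$. At $x=x(i,y,o)$ define the \emph{linearised loss}
\[
f^0_{j,b}(x)=\tfrac12+\varepsilon-\varepsilon\one\{i=j\}(\ip by-o).
\]
It is affine in $b$, and
\begin{equation}\label{eq:lin}
|f_{j,b}(x)-f^0_{j,b}(x)|\le8\lambda\varepsilon+9\varepsilon\one\{i=j,\ \ip by-o>1\}.
\end{equation}

\paragraph{The observations.}
Let $p_{F,h}$ be the Bernoulli law with mean $F$ in cases (b) and (c). In case (a) let
\[
p_{F,h}(0)=\tfrac56-F-h,\qquad p_{F,h}(\tfrac12)=\tfrac13+2h,\qquad p_{F,h}(1)=F-\tfrac16-h,
\]
which has mean $F$ for every $h$. For each $j$ we define \emph{linearised posteriors} $\nu^j_t$ on $\cB$, with means $\mu^j_t$, as functions of the history. Start from $\nu^j_0=\gamma$. If $X_t$ lies in block $i$, put
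\[
h^j_t(b)=\one\{i=j\}\ip{w(\nu^j_{t-1})}{b-\mu^j_{t-1}},\qquad
\nu^j_t(db)\propto p_{f^0_{j,b}(X_t),\,h^j_t(b)}(Y_t)\,\nu^j_{t-1}(db).
\]
In cases (b) and (c), $w=0$. In case (a), $w(\nu)$ is a vector of norm at most $\varepsilon$ defined in~\eqref{eq:control} below.

The actual observation model draws $Y_t$ from $p_{F,h}$ with $F=f_{J,b}(X_t)$ and $h=h^J_t(b)$. For other losses, or once an inadmissible action has been played, it is Bernoulli.

For both the true and the linearised loss, $|F-\frac12|\le10\varepsilon$ and $|h|\le8\varepsilon\sqrt m$. Hence every outcome has probability at least $\frac14$. Each update multiplies $\nu^j$ by a positive affine function on $\cB$, so $\nu^j_t$ is strongly log-concave. It changes only when block $j$ is played.

\paragraph{The selections.}
In cases (a) and (c) the minimiser selected for $f_{j,b}$, $b\in\Omega$, is
\begin{equation}\label{eq:fixed}
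x\big(j,\ Rb/(b^\top Rb),\ 0\big),
\end{equation}
and any measurable selection is used off the support of $\xi$. In case (b) we use~\eqref{eq:fixed} if $\norm{\mu^j_{t-1}}^2>S$. Otherwise we use $x(j,y,o)$ with
\begin{equation}\label{eq:adaptive}
y=(b-\mu^j_{t-1})/\norm{b-\mu^j_{t-1}}^2,\qquad o=\ip{\mu^j_{t-1}}y .
\end{equation}
Both actions are admissible and satisfy $\ip by-o=1$.

\section{Steering the posterior}\label{sec:steer}

For a strongly log-concave $\nu$ on $\cB$ with mean $\mu$ and covariance $\Sigma$, define
\[
a=\mu^\top R\mu,\qquad v=\mu^\top R\Sigma R\mu,\qquad V=a^2+10v,\qquad W=\norm\mu^2+\tr(I-\Sigma).
\]
The quantity $W$ measures how much has been learnt about $b$. The quantity $V$ bounds the next test of $J$, because
\begin{equation}\label{eq:V}
\nu[\ip\mu{Rb}^2]=a^2+v\le V .
\end{equation}
By~\eqref{eq:lc}, $|a|,v\le\norm\mu^2\le W$. For $\nu=\gamma$ we have $\mu=0$ and $V=0$. Also $W=9m-\gamma[\norm b^2]\le1$ for large $m$.

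\begin{lemma}[One affine tilt]\label{lem:tilt}
Suppose that an outcome $r$ has probability $p_r(b)=\bar p_r+\ip{g_r}{b-\mu}\ge\frac14$ for $b\in\cB$. Let primes refer to the posterior given $r$ under the prior $\nu$, and let $\E$ average over $r\sim\bar p$. Put
\[
\delta_r=\Sigma g_r/\bar p_r,\qquad\chi_r=\ip{R\mu}{\delta_r},\qquad q_r=\delta_r^\top R\delta_r,\qquad\iota=\sum_rg_r^\top\Sigma g_r/\bar p_r .
\]
Then $\E|q|\le\iota$, $\E q^2\le4\iota$, and
\begin{align}
\E W'-W&\le2\iota,\label{eq:dW}\\
\E a'^2-a^2&=2a\E q+\E(2\chi+q)^2,\label{eq:da}\\
\E V'-V&\le2a\E q-\E\chi^2+C\iota(1+\sqrt v).\label{eq:dV}
\end{align}
\end{lemma}
The proof is a moment computation, given in Appendix~\ref{app:a}. Inequality~\eqref{eq:dV} offers two ways to decrease $V$. Measuring along $R\mu$ makes $\E\chi^2$ large. Measuring a coordinate on which $R$ has the opposite sign to $a$ makes $a\E q$ negative.

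Accordingly, in case (a) put $w(\nu)=0$ if $W>S$. Otherwise let $A=1+|a|$ and
\begin{equation}\label{eq:control}
w(\nu)=\begin{cases}\sqrt{\sigma A/v}\;R\mu&\text{if }v\ge LA,\\ \sqrt{\sigma A}\;e_k&\text{if }v<LA.\end{cases}
\end{equation}
Here $L\ge1$ is an absolute constant fixed in the next proof, and $k$ is the first index with $aR_{kk}\le0$ and $\Sigma_{kk}\ge0.99$. Such an index exists because $\tr(I-\Sigma)\le m/100$ and each sign occurs at least $m$ times on the diagonal of $R$. In both cases $\norm w^2\le\sigma m=\varepsilon^2$.

\begin{lemma}[Drift]\label{lem:drift}
In case (a), suppose that $\nu=\nu^j_{t-1}$ has $W\le S$ and that an admissible action in block $j$ is played. Then
\[
\E V'\le V-\sigma V+C\sigma,\qquad\E W'\le W+C\sigma(1+V).
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:tilt} applies with $g_0=\varepsilon y-w$, $g_{1/2}=2w$, $g_1=-\varepsilon y-w$ and $\bar p_{1/2}=\frac13$. Since $\norm{\varepsilon y}^2\le4\sigma$ and $w^\top\Sigma w\le\sigma A$, we have $\iota\le C\sigma A$. With~\eqref{eq:dW} this proves the second claim.

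Suppose that $v\ge LA$. The outcome $\frac12$ alone gives $\E\chi^2\ge12\ip{R\mu}{\Sigma w}^2=12\sigma Av$. By~\eqref{eq:dV},
\[
\E V'-V\le\sigma A\big(C(A+\sqrt v)-12v\big).
\]
Here $C$ does not depend on $L$, and $A+\sqrt v\le2v/\sqrt L$. Fix $L$ so large that the right side is at most $-11\sigma Av$. This is at most $-\sigma V$, since $Av\ge\max\{v,a^2\}$.

Suppose that $v<LA$. We have $\norm{(I-\Sigma)e_k}^2\le1-\Sigma_{kk}\le0.01$, so $e_k^\top\Sigma R\Sigma e_k$ is within $0.2$ of $R_{kk}$. It therefore has the sign of $R_{kk}$ and absolute value at least $0.3$. Expanding $\E q=\sum_rg_r^\top\Sigma R\Sigma g_r/\bar p_r$ gives
\[
\big|\E q-(12+1/\bar p_0+1/\bar p_1)\,\sigma A\,e_k^\top\Sigma R\Sigma e_k\big|\le C\sigma\sqrt A .
\]
So~\eqref{eq:dV} yields $\E V'-V\le\sigma(-7A|a|+CA^{3/2})$. As $V\le A^2+10LA$, we conclude that $\E V'-V+\sigma V\le\sigma(-6A^2+CA^{3/2})\le C\sigma$.
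\end{proof}

\section{From steering to regret}\label{sec:regret}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $(j_t,b_t)$ be the sample of TS in round $t$, let $X_t=x(j_t,y_t,o_t)$, and include the samples in the history. All likelihoods are positive, so TS defines a policy on every history of admissible actions. We run this one policy in three environments:
\begin{itemize}[leftmargin=2em,itemsep=0pt]
\item $\PP_j$ is the true environment conditioned on $J=j$;
\item $\PP^0_j$ has $b\sim\gamma$ and observations with $F=f^0_{j,b}(X_t)$ and $h=h^j_t(b)$;
\item $\QQ$ has observations with $F=\frac12+\varepsilon$ and $h=0$.
\end{itemize}
Fix $j$, omit it from $\nu_t,\mu_t,a_t,V_t,W_t$, and write $\E^0$ for expectation under $\PP^0_j$. Under $\PP^0_j$, the law of $b$ given $\cH_{t-1}$ and the next sample is $\nu_{t-1}$.

Let $N^j_t$ count the plays of block $j$ in the first $t$ rounds, and let
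\[
\tau=\min\{t:\ N^j_t=T\ \text{ or }\ W_t>S\ \text{ or }\ t=n\}.
\]
A \emph{visit} is a round $t\le\tau$ with $j_t=j$, and $\sum'$ denotes a sum over visits. There are at most $T$ visits, and $W_{t-1}\le S$ at each of them.

\paragraph{Step 1: the linearisation is accurate.}
At a visit, $|\ip{\mu_{t-1}}{y_t}-o_t|\le2\sqrt{S/m}\le\frac15$. By the sub-Gaussian bound in~\eqref{eq:lc}, the event in~\eqref{eq:lin} has conditional $\PP^0_j$-probability at most $e^{-cm}$.

Replacing $f^0$ by $f$ costs at most $C(f-f^0)^2$ in relative entropy per round, and hence at most $Cn\varepsilon^2(\lambda^2+e^{-cm})\le Cm^{-7}$ up to time $\tau$. Replacing $\gamma$ by $\gamma(\cdot\mid\Omega)$ costs at most $e^{-cm}$ in total variation. By Pinsker's inequality, the laws of $(b,\cH_\tau)$ under $\PP_j$ and $\PP^0_j$ are within total variation
\[
\zeta\le Cm^{-7/2}.
\]
Given $\cH_{t-1}$ and $j_t=j$, the policy draws $b_t$ from $\PP_j(b\in\cdot\mid\cH_{t-1})$. If two joint laws are within $\zeta$, their conditional laws are within $2\zeta$ on average. Apply this to $(b,\cH_{(t-1)\wedge\tau})$ for each $t$. For all functions $\phi_t:\cB\to[0,\Phi]$ determined by $\cH_{t-1}$ we obtain
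\begin{equation}\label{eq:sample}
\E^0{\sum}'\phi_t(b_t)\le\E^0{\sum}'\nu_{t-1}[\phi_t]+2n\Phi\zeta .
\end{equation}

\paragraph{Step 2: the potentials stay small.}
We claim that
\begin{equation}\label{eq:pot}
\E^0W_\tau\le1+Cc_0S\ \text{ in all cases},\qquad
\E^0{\sum}'V_{t-1}\le CTm/S\ \text{ in cases (a) and (c)}.
\end{equation}
In case (a), summing Lemma~\ref{lem:drift} over visits gives $0\le\E^0V_\tau\le C\sigma T-\sigma\E^0\sum'V_{t-1}$. Thus $\E^0\sum'V_{t-1}\le CT$, and then $\E^0W_\tau\le1+C\sigma T$. Since $\sigma T=c_0S$, both claims follow.

In cases (b) and (c) we have $g_0=-g_1=\varepsilon y_t$ and $\iota\le C\sigma$. The first claim follows from~\eqref{eq:dW}.

It remains to prove the second claim in case (c), where $S=\sqrt m$. Since $v\le S$ at each visit, only $a^2$ needs attention. Write $\nu,\mu,\Sigma$ for the values before a visit, and put $M=R\Sigma R\Sigma R$. By~\eqref{eq:da}, \eqref{eq:fixed} and $|a|\le S$, the expected increment of $a^2$ given $b_t$ is at most
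\[
\phi_t(b_t)=C\sigma\Big(1+\frac{S\,|b_t^\top Mb_t|+\ip{R\Sigma R\mu}{b_t}^2}m\Big)\le C\sigma S .
\]
We now average over $\nu$. First, $\nu[\ip{R\Sigma R\mu}b^2]\le S(1+S)\le2m$. Next, replace the three factors $\Sigma$ in $\tr(M\Sigma)$ by $I$ one at a time. Since $\tr R^3=0$, this gives
\[
|\nu[b^\top Mb]|\le3\tr(I-\Sigma)+\norm\mu^2\le3S .
\]
Finally $\Var_\nu(b^\top Mb)\le4\nu[\norm b^2]\le64m$ by~\eqref{eq:lc}. Together these give $\nu[\phi_t]\le C\sigma$.

Let $\tau_k$ be the earlier of $\tau$ and the $k$th visit, with $\tau_0=0$. Applying~\eqref{eq:sample} to the first $k$ visits, and using $n\sigma\le mS$,
\[
\E^0a_{\tau_k}^2\le C\sigma T+Cn\sigma S\zeta\le CS .
\]
Since $\sum'a_{t-1}^2\le\sum_{k=0}^{T-1}a_{\tau_k}^2$ and $S=m/S$, this proves~\eqref{eq:pot}.

\paragraph{Step 3: the block stays hidden.}
The tilt $h^j_t$ has mean zero under $\nu_{t-1}$. So the predictive law of $Y_t$ under $\PP^0_j$ is $p_{F,0}$, with
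\[
F=\tfrac12+\varepsilon-\varepsilon\one\{j_t=j\}(\ip{\mu_{t-1}}{y_t}-o_t).
\]
By the chain rule, the relative entropy of $\PP^0_j$ with respect to $\QQ$ on $\cH_\tau$ satisfies
\[
\mathrm{KL}\le C\varepsilon^2\,\E^0{\sum}'(\ip{\mu_{t-1}}{y_t}-o_t)^2 .
\]
In case (b) this vanishes by~\eqref{eq:adaptive}. In cases (a) and (c) each summand is at most $\ip{\mu_{t-1}}{Rb_t}^2/m^2\le1$. Then~\eqref{eq:sample}, \eqref{eq:V} and~\eqref{eq:pot} give
\[
\mathrm{KL}\le\frac{C\sigma}m\,\E^0{\sum}'V_{t-1}+Cn\varepsilon^2\zeta\le Cc_0+Cm^{-1/2}.
\]

\paragraph{Conclusion.}
If $N^j_n\ge T$, then $N^j_\tau=T$ or $W_\tau>S$. Therefore
\[
\PP_j(N^j_n\ge T)\le\zeta+\PP^0_j(W_\tau>S)+\sqrt{\mathrm{KL}/2}+\QQ(N^j_n\ge T).
\]
By~\eqref{eq:pot} and Markov's inequality, the first three terms sum to at most $\frac25$ when $c_0$ is small and $d$ is large. Since $\sum_jN^j_n=n$, the last term averages over $j$ to at most $n/(mT)\le\frac1{10}$.

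So with probability at least $\frac12$, TS plays outside block $J$ in at least $n-T$ rounds. By~\eqref{eq:param},
\[
\BReg_n(\TS,\xi)\ge\tfrac12(n-T)\,\varepsilon(1-8\lambda)\ge c\,m\sqrt{Sn}.
\]
Substituting the values of $S$ proves all three statements.
\end{proof}

In case (a) the environment consults the history in order to compute $h^J_t$. Proposition~\ref{prop:memoryless} removes this dependence. A posterior sample agrees with the truth on everything that has been revealed, so the environment can read the history from the current action. The details are in Appendix~\ref{app:a}.

\section{The upper bound for a known link}\label{sec:upper}

We use the mask argument of~\cite[Section~5]{Li26} with two changes. Since the link is shared, we can normalise each action separately, and we need not group actions by the value of $\bar f$. We also round with a constant error per column, which removes the distinction between balanced and unbalanced rows.

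\begin{lemma}[Rounding with constant column error]\label{lem:round}
Let $r\ge2$, let $\rank A\le r$, and let $H$ be a $0$-$1$ matrix. If every column of $A-H$ has squared Euclidean norm at most $\frac12$, then $\rank H\le Cr\log r$.
\end{lemma}
The proof is in Appendix~\ref{app:b}.

\begin{lemma}[Counting isolated points]\label{lem:count}
Take finitely many triples $(f_j,x_j,v_j)\in\cF_\ell\times K\times\R$ and put $g_j=v_j-f_j(x_j)$. Call $j$ \emph{isolated} if $g_j>0$ and $\sum_{i\ne j}(f_i(x_j)-v_j)^2\le g_j^2/4$. At most $G=Cd^2\log(2d)$ indices are isolated.
\end{lemma}
\begin{proof}
Discard the other indices, let $N$ be the number that remain, and put $t_{ij}=\ip{\theta_i}{x_j}$. Add to $\ell$ a large multiple of the distance to a bounded interval containing all $t_{ij}$. This preserves convexity and the values $\ell(t_{ij})$, and makes $\ell$ tend to infinity in both directions.

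Now $\{\ell\le v_j\}$ is a compact interval with $t_{jj}$ in its interior. Call its endpoints $a_j,b_j$, where $|t_{jj}-a_j|\le|t_{jj}-b_j|$. Let $H_{ij}=1$ if $t_{ij}$ equals $t_{jj}$ or lies on the same side of it as $a_j$, and let $H_{ij}=0$ otherwise. Define
\[
A_{ij}=\frac{b_j-t_{ij}}{b_j-a_j},\qquad U_{ij}=\frac{t_{ij}-a_j}{t_{jj}-a_j},\qquad e_{ij}=\frac{|\ell(t_{ij})-v_j|}{g_j}.
\]
Each column of $A$ and of $U$ is affine in $\theta_i$, so both matrices have rank at most $d+1$.

A convex function lies below a secant between its two points and above it outside them. Use the secants through $t_{jj}$ and each endpoint. If $H_{ij}=1$ this gives $|U_{ij}|\le e_{ij}$. If $H_{ij}=0$ it gives $|t_{ij}-b_j|\le e_{ij}|t_{jj}-b_j|$. In either case $|A_{ij}-H_{ij}|\le e_{ij}$. Moreover $|A_{jj}-H_{jj}|\le\frac12$ and $\sum_{i\ne j}e_{ij}^2\le\frac14$. Lemma~\ref{lem:round} gives $\rank H\le Cd\log(2d)$.

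The matrix $M=H\circ U$ has unit diagonal, $\norm M_F^2\le5N/4$ and $\rank M\le(d+1)\rank H$. The inequality $(\tr M)^2\le\rank(M)\norm M_F^2$ gives $N\le\frac54\rank M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ir}]
Put $s(x)^2=\Var f(x)$, $g=(\bar f(X)-f(X))_+$ and $Z=g^2/s(X)^2\in[0,\infty]$, with $0/0=0$. Draw $N$ independent copies of $(f,X)$ and set $v_j=\bar f(X_j)$.

Condition on the $j$th copy. If $Z_j\ge8N$, Markov's inequality shows that $j$ is isolated with probability at least $\frac12$. Lemma~\ref{lem:count} therefore gives $\PP(Z\ge8N)\le2G/N$. Taking $G\ge1$, we get $\PP(Z\ge u)\le32G/u$ for every $u>0$.

Let $u_0=32G/\alpha$. Integrating the tail bound gives $\E\min\{Z,u_0\}\le32G\log(e/\alpha)$. Since $g\le1$, Cauchy--Schwarz yields
\[
\E g\le\PP(Z\ge u_0)+\E\big[s(X)\sqrt{\min\{Z,u_0\}}\,\big]\le\alpha+\sqrt{32G\log(e/\alpha)\,\E s(X)^2}.\qedhere
\]
\end{proof}

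Theorem~\ref{thm:upper} follows by the usual covering argument, given in Appendix~\ref{app:b}.

\section{Discussion}

The regret bound of~\cite{Li26}, in the generality in which it is proved, cannot be improved beyond $d^{3/2}\sqrt n$. No analysis that covers all fixed selections, and uses the observations only through their range and conditional mean, can reach the linear-bandit rate. For known links the exponent $3/2$ is exact.

Two gaps remain. For unknown links we prove only the lower bound, because Lemma~\ref{lem:count} needs the losses to share their link. For Bernoulli observations together with a fixed selection, our bounds for a known link are $5/4$ and $3/2$, and we do not determine the exponent between them.

The lower bounds concern TS with an unfavourable selection, and they are not minimax bounds. On the ball our losses even have a common minimiser on the first coordinate axis. That feature can be removed. The proof is unchanged on the part of the ball where the first coordinate is at most $\frac12$ and the $m$ block coordinates sum to at most $1$. On that body $\E f(x)\ge\frac12+\lambda(\frac18-\ip{\E\theta}x)\ge\frac12+\varepsilon(1-4/m)$ at every point. The prior depends on $n$, and we have not optimised the threshold $n\ge d^{13}$.

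\appendix

\section{Proofs for Sections~\ref{sec:steer} and~\ref{sec:regret}}\label{app:a}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
The posterior given $r$ is $\nu_r=p_r\nu/\bar p_r$, and its mean is $\mu+\delta_r$. We have $\E\delta=0$. Since $\Sigma\preceq I$,
\[
\norm{\delta_r}^2\le g_r^\top\Sigma g_r/\bar p_r^2=\Var_\nu(p_r)/\bar p_r^2\le4,\qquad\E\norm\delta^2\le\iota .
\]
As $|q_r|\le\norm{\delta_r}^2$, the two bounds on $q$ follow. The law of total variance gives $\E W'-W=2\E\norm\delta^2$, which proves~\eqref{eq:dW}. Identity~\eqref{eq:da} follows from $a'=a+2\chi+q$ and $\E\chi=0$.

Put $z=b-\mu$, $Z=\ip{R\mu}z$ and $Z_r=\ip{R\delta_r}z$. After outcome $r$,
\[
v'=\Var_{\nu_r}(Z+Z_r)=\nu_r[(Z+Z_r)^2]-(\chi_r+q_r)^2 .
\]
Using $\sum_rp_r=1$ and $\sum_r\bar p_rZ_r=0$, we obtain
\[
\E v'=v+2\sum_r\nu[Z\ip{g_r}zZ_r]+\sum_r\nu[p_rZ_r^2]-\E(\chi+q)^2 .
\]
By H\"older's inequality and~\eqref{eq:lc}, the first sum is at most $C\sqrt v\sum_r(g_r^\top\Sigma g_r)^{1/2}\norm{\delta_r}\le C\iota\sqrt v$. The second is at most $\sum_r\norm{\delta_r}^2\le4\iota$. Multiply by $10$, add~\eqref{eq:da}, and use
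\[
(2\chi+q)^2-10(\chi+q)^2\le-\chi^2+4q^2,
\]
which holds because $5\chi^2+16\chi q+13q^2\ge0$. This gives~\eqref{eq:dV}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:memoryless}]
Start from case (a), and replace $\varepsilon$ by $\varepsilon/2$ in the formula for $\theta_{j,b}$ only. At admissible actions the new loss equals $\frac14+\frac12f_{j,b}$.

Add to the parameter an independent table $\omega=(\omega_{t,k,e})$ of independent uniform variables on $[0,1]$, indexed by $t\in[n]$, $k\in\mathbb N$ and $e\in\{0,1\}$. Let $\psi$ be a Borel injection from countable arrays of reals into $(0,\frac18)$. The last two coordinates of $\R^d$ are unused so far. Store $\psi(\omega)$ in coordinate $d-1$ of $\theta$ and in coordinate $d$ of the selected minimiser.

This changes no inner product between a parameter and a selected action. The losses stay in $\cF_\ell$ and the actions stay in $K$. The loss determines $(J,b,\omega)$, so the selection is still fixed.

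Encode each pair (action, outcome) of the three-valued model injectively and measurably as a binary sequence. A history of length $t-1$ with codes $(e_{s,k})_k$ is then represented by the index set $\{(s,k,e_{s,k}):s<t,\ k\in\mathbb N\}$.

We define the kernel at a loss and a selected action as follows. Decode the table $\omega$ from the loss and the table $\omega'$ from the action. Suppose that the set of indices at which they agree represents a history of length $t-1<n$. Draw $Y$ from the three-valued law for that history and the current action, let $(e_k)_k$ be the code of the new pair, and output
\[
\tfrac14+\tfrac12Y\pm\psi\big((\omega_{t,k,e_k})_k\big)
\]
with a fair sign. In all other situations output a Bernoulli variable with mean equal to the loss. This kernel is memoryless and $[0,1]$-valued, and it has the correct mean. Apart from the fair sign, the displayed output reveals exactly $Y$ and the listed entries of $\omega$.

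We claim that after each round the posterior is a product. Its first factor is the posterior of $(J,b)$ in the three-valued model. Its second factor fixes the entries of $\omega$ that represent the history and leaves the others independent and uniform.

The claim holds initially. If it holds before round $t$, then almost surely the sampled and true tables agree exactly at the revealed indices. The kernel therefore recovers the true history. It reveals $Y$, with the intended law, and fresh entries of $\omega$ that are independent of $(J,b,Y)$. This proves the claim by induction.

So TS generates the same process as in case (a), with half the regret.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}\label{app:b}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $k=\rank H$. We may assume $k\ge4r$. Take a non-singular $k\times k$ submatrix $H_0$, with singular values $k\ge s_1\ge\dots\ge s_k$. It is within squared Frobenius distance $k/2$ of a matrix of rank at most $r$, so $\sum_{i>r}s_i^2\le k/2$. By integrality and the inequality between arithmetic and geometric means,
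\[
1\le(\det H_0)^2\le k^{2r}\Big(\frac k{2(k-r)}\Big)^{k-r}\le k^{2r}(2/3)^{3k/4}.
\]
Hence $k\le7r\log k$, and so $k\le Cr\log r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We follow~\cite{RVR16,DVR18}. A $1/(2nD)$-net of the parameter ball gives a partition of $\cF_\ell$ into at most $(1+4nD)^d$ Borel sets of uniform diameter at most $1/n$. Let $\kappa$ be the index of the set containing $f$.

Use the subscript $t$ for conditioning on $\cH_{t-1}$, put $\bar f_t=\E_tf$, and let $\mathsf I_t$ be the conditional mutual information between $\kappa$ and $(X_t,Y_t)$. Given $\cH_{t-1}$, the sample $f_t$ has the law of $f$, and $X_t$ is independent of $f$. So the expected regret of round $t$ is $\E_t[\bar f_t(X_t)-f_t(X_t)]$. The law of total variance and Pinsker's inequality give
\[
\E_t\big[(f(X_t)-\bar f_t(X_t))^2\big]\le\tfrac12\mathsf I_t+n^{-2}.
\]
Apply Theorem~\ref{thm:ir} to $(f_t,X_t)$ with $\alpha=1/n$. The chain rule gives $\E\sum_t\mathsf I_t\le d\log(1+4nD)$. By Cauchy--Schwarz,
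\[
\BReg_n(\TS,\xi)\le1+\sqrt\beta+\sqrt{\tfrac12\beta nd\log(1+4nD)},\qquad\beta=Cd^2\log(2d)\log(en).\qedhere
\]
\end{proof}

\end{document}
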